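\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{On the multipliers that increase the expected number of real roots of random polynomials with symmetric unimodal coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which reweightings of the coefficients of a random polynomial create real roots on average. For independent coefficients with symmetric unimodal densities, we show that a positive multiplier sequence never decreases the expected number of real roots, whatever the initial weights, if and only if it is log-concave. The same characterization holds for the probability that all roots are positive and, when the coefficients are Gaussian scale mixtures, for the probability that some root is positive. The results hold in every degree $n\geq 2$ and need no moment assumption. As a consequence, for two classes of random polynomials from evolutionary game theory, the expected number of real roots is strictly monotone in each parameter. The main tool is a correlation inequality for the one-dimensional Laplacian model with symmetric unimodal weights.
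\end{abstract}

\section{Introduction}

\subsection{Motivation from random games and the theory of multiplier sequences}

In a symmetric game with $n+1$ players and two strategies, let $\xi_k$ be the gain from switching strategy against a group in which $k$ opponents use the first strategy. The internal equilibria of the replicator dynamics correspond to the positive roots of $\sum_k\binom nk\xi_kx^k$. In a random game the gains are random, and three statistics have received particular attention: the expected number of equilibria \cite{DH}, the probability that there is none \cite{CDPpers}, and the probability that there are $n$, the largest possible number \cite{GT,DTH}.

Can, Duong and Pham \cite{CDP} placed this polynomial in two classes,
\begin{equation}\label{eq:classes}
P_n^{(\gamma)}(x)=\sum_{k=0}^n\binom nk^{\gamma}\xi_kx^k,\qquad
P_n^{(\alpha,\beta)}(x)=\sum_{k=0}^n\binom{n+\alpha}{n-k}^{\frac12}\binom{n+\beta}{k}^{\frac12}\xi_kx^k\quad(\alpha,\beta>-1).
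\end{equation}
The first passes through the Kac polynomial at $\gamma=0$, the elliptic polynomial at $\gamma=\frac12$ and the game polynomial at $\gamma=1$. Write $N_n^{(\gamma)}$ and $N_n^{(\alpha,\beta)}$ for the numbers of real roots. For independent standard normal $\xi_k$ and fixed parameters, they obtained
\begin{equation}\label{eq:CDP}
\E N_n^{(\gamma)}\sim\sqrt{2\gamma n}\quad(\gamma>0),\qquad \E N_n^{(\alpha,\beta)}\sim\sqrt{2n}\qquad\text{as }n\to\infty .
\end{equation}
The first formula suggests that raising $\gamma$ produces real roots, while the second does not detect $\alpha$ and $\beta$. Neither compares two polynomials of a given degree. Since changing a parameter multiplies the coefficients by a deterministic sequence, we are led to the following question: \textit{which positive multiplier sequences increase the expected number of real roots of a random polynomial?}

The deterministic version of this question is classical. Sequences that never increase the number of non-real roots are called complex zero decreasing \cite{CC}. By a theorem of Laguerre, $1/k!$ is such a sequence. Applying it to a polynomial and then to its reversal shows that $N_n^{(\gamma+1)}\geq N_n^{(\gamma)}$ for every realization. For smaller steps this is false. Indeed, $\sum_k\binom nk^\gamma x^k$ has only real roots at $\gamma=1$, whereas Kabluchko and Marynych \cite{KM} proved that for each $\gamma\in(1,2)$ its number of non-real roots tends to infinity with $n$. So monotonicity in $\gamma$ can only come from averaging.

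The closest earlier result known to us is due to Passare, Rojas and Shapiro \cite{PRS}, with an elementary proof by Forsg{\aa}rd \cite{For}. It says that a positive sequence preserves the class of polynomials that are real-rooted for every choice of signs of the coefficients if and only if it is log-concave. This concerns the extreme case in which no choice of signs gives a non-real root, and it does not extend to the average over signs (Remark \ref{rem:signs}). For Gaussian polynomials and exponential sums, the effect of adding monomials or of multiplying covariance functions is studied in \cite{JPSZ,Mat}. The comparison principles of \cite{Do,DNO} address a different problem, the effect of non-zero means in large degree.

\subsection{Main results}

Throughout, $n\geq2$ and $\xi_0,\dots,\xi_n$ are independent, but not necessarily identically distributed. We use two assumptions.
\begin{itemize}
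\item[(U)] Each $\xi_k$ has a density that is even and non-increasing on $(0,\infty)$.
\item[(G)] Each $\xi_k$ has the law of $R_kZ_k$, where $Z_k$ is standard normal and $R_k>0$ is independent of $Z_k$.
\end{itemize}
Assumption (G) implies (U), and covers the centred normal, Laplace, Student and symmetric stable laws. Assumption (U) also covers the uniform law on $[-1,1]$. It holds whenever each gain is the difference of two i.i.d.\ payoffs with a unimodal density \cite{HL}.

For a positive sequence $a=(a_0,\dots,a_n)$, let $N(a)$ and $N^+(a)$ be the numbers of real and of positive roots of $\sum_ka_k\xi_kx^k$. By symmetry, $\E N(a)=2\E N^+(a)$. We write $\lambda a$ for the termwise product of two sequences. A positive sequence $\lambda$ is \emph{log-concave} if $\lambda_k^2\geq\lambda_{k-1}\lambda_{k+1}$ for $0<k<n$, and \emph{geometric} if all of these are equalities. A geometric multiplier only rescales the roots, so it changes neither $N$ nor $N^+$.

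\begin{theorem}[Characterization of the multipliers]\label{thm:main}
Assume \textup{(U)} and let $\lambda$ be a positive sequence. If $\lambda$ is log-concave and not geometric, then the following hold for every positive sequence $a$.
\begin{enumerate}
\item[\textup{(1)}] (expected number of real roots) $\ \E N(\lambda a)>\E N(a)$.
\item[\textup{(2)}] (all roots positive) $\ \P(N^+(\lambda a)=n)>\P(N^+(a)=n)$.
\item[\textup{(3)}] (no positive root) If \textup{(G)} holds, then $\P(N^+(\lambda a)=0)<\P(N^+(a)=0)$.
\end{enumerate}
If $\lambda$ is not log-concave, then there is a positive sequence $a$ for which all three strict inequalities are reversed.
\end{theorem}

The next theorem applies this to the classes \eqref{eq:classes}. We allow every real $\gamma$.

\begin{theorem}[Monotonicity in the parameters for any $n$]\label{thm:classes}
Assume \textup{(U)}.
\begin{enumerate}
\item[\textup{(1)}] The map $\gamma\mapsto\E N_n^{(\gamma)}$ is a strictly increasing bijection from $\R$ onto $(1,n)$.
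\item[\textup{(2)}] $\E N_n^{(\alpha,\beta)}$ is strictly decreasing in $\alpha$ and in $\beta$, and tends to $\E N_n^{(1/2)}$ as $\alpha,\beta\to\infty$.
\end{enumerate}
In both classes, the probability that all roots are positive is strictly monotone in the same directions. Under \textup{(G)}, the probability that no root is positive is strictly monotone in the opposite directions.
\end{theorem}

For standard normal coefficients $\E N_n^{(1/2)}=\sqrt n$ \cite{EK}. In this case $\sqrt n$ is therefore the exact infimum of $\E N_n^{(\alpha,\beta)}$, and it exceeds both lower bounds in \cite[Theorem 1.1]{CDP}. More generally, Theorem \ref{thm:main} identifies the Kac and elliptic polynomials as the solutions of extremal problems.

\begin{theorem}[Sharp inequalities for general weights]\label{thm:extremal}
Assume \textup{(U)} and let $a$ be a positive sequence.
\begin{enumerate}
\item[\textup{(1)}] (extremal weights) If $a$ is log-concave, then $\E N(a)\geq\E N_n^{(0)}$. If $a_k^2/\binom nk$ is log-concave, in particular if $\sum_ka_k^2z^k$ has only real roots, then $\E N(a)\geq\E N_n^{(1/2)}$. In each case equality holds only when the log-concave sequence in question is geometric.
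\item[\textup{(2)}] (subadditivity) For $0<j<n$, $\E N(a)$ is at most the sum of the expected numbers of real roots of $\sum_{k\leq j}a_k\xi_kx^k$ and of $\sum_{k\geq j}a_k\xi_kx^{k-j}$.
\item[\textup{(3)}] (proportion of real roots) Let $\xi_0,\xi_1,\dots$ be i.i.d., let $\kappa>0$, and let $E_m(\kappa)$ be the expected number of real roots of $\sum_{k=0}^me^{-\kappa k^2/2}\xi_kx^k$. Then $\Phi(\kappa)=\lim_{m\to\infty}E_m(\kappa)/m$ exists, and
\[
a_k^2\geq e^{\kappa}a_{k-1}a_{k+1}\ \text{ for }0<k<n\quad\Longrightarrow\quad \E N(a)\geq\Phi(\kappa)\,n .
\]
No larger constant works for all $n$. For standard normal coefficients,
\begin{equation}\label{eq:Phi}
\Phi(\kappa)=\frac{2\kappa}{\pi}\int_0^1\sigma(y)\,dy>0,
\end{equation}
where $\sigma(y)^2$ is the variance of the law on $\mathbb Z$ with masses proportional to $e^{-\kappa(k-y)^2}$.
\end{enumerate}
\end{theorem}

Part (3) is a probabilistic counterpart of Hutchinson's theorem \cite{Hut}, by which a polynomial with positive coefficients satisfying $a_k^2\geq4a_{k-1}a_{k+1}$ has only real roots. The density in \eqref{eq:Phi} was found by Schehr and Majumdar \cite{SM} for the weights $e^{-\kappa k^2/2}$. What we add is that it gives a lower bound for all weights satisfying the hypothesis, in every degree. An inequality similar to part (2), for standard normal coefficients, disjoint blocks and with an additive correction, appears in \cite[Lemma 3.12]{JPSZ}. For normal coefficients and real-rooted $\sum_ka_k^2z^k$, the bound $\sqrt n$ in part (1) can also be obtained by applying the Cauchy--Schwarz inequality to the formula for the density of roots in the proof of \cite[Theorem 3.2]{CDP}.

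\subsection{Organization of the paper}

Section \ref{sec:KR} expresses the change in the number of positive roots as an integral over polynomials with a double root. In Section \ref{sec:comparison} we state the correlation inequality that gives the sign of this integral, and we prove Theorem \ref{thm:main}. Theorems \ref{thm:classes} and \ref{thm:extremal} are deduced in Section \ref{sec:applications}, and Section \ref{sec:summary} discusses open problems. The correlation inequality and a splitting lemma are proved in the Appendix (Section \ref{sec:appendix}).

\section{A Kac--Rice formula for double roots}\label{sec:KR}

Comparing second differences of logarithms shows that every positive sequence factors as
\begin{equation}\label{eq:factor}
\lambda_k=\lambda_0\Big(\frac{\lambda_1}{\lambda_0}\Big)^k\prod_{j=1}^{n-1}\theta_j^{(k-j)_+},\qquad\theta_j=\frac{\lambda_{j-1}\lambda_{j+1}}{\lambda_j^2},
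\end{equation}
where $x_+=\max(x,0)$. The sequence is log-concave exactly when all $\theta_j\leq1$. In this section we compute the effect of one factor.

Fix $0<j<n$, and let $c_0,\dots,c_n$ be independent with densities $p_0,\dots,p_n$. Put
\[
f_c(s,t)=\sum_{k=0}^nc_k\,e^{kt-s(k-j)_+},
\]
and let $Z(s)$ be the number of real zeros of $f_c(s,\cdot)$. This is the number of positive roots after the multiplier $e^{-s(k-j)_+}$ has been applied.

For $q=(q_1,\dots,q_{n-1})\in\R^{n-1}$, set $q_k=0$ for all other indices and define
\[
Q(x)=\sum_{i=1}^{n-1}q_ix^{i-1},\qquad\Delta q_k=q_{k-1}-2q_k+q_{k+1}.
\]
Then $(1-x)^2Q(x)=\sum_{k=0}^n\Delta q_k\,x^k$, so $q$ parametrizes the polynomials with a multiple root at $1$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_k\Delta q_k=\sum_kk\,\Delta q_k=0,\qquad\sum_kk^2\Delta q_k=2Q(1),\qquad\sum_k(k-j)_+\Delta q_k=q_j .
\end{equation}
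Let $\nu(Q)$ be the number of positive roots of $Q$. Finally, with $D_k=e^{s(k-j)_+-kt}$, let
\[
W_{s,t}(q)=\prod_{k=0}^nD_k\,p_k(D_k\,\Delta q_k).
\]
Like other formulas of Kac--Rice type \cite{AW}, the following one rests on the area formula.

\begin{proposition}\label{prop:KR}
For every $S>0$ and every function $G:\{0,\dots,n\}\to\R$,
\begin{equation}\label{eq:KR}
\E G(Z(S))-\E G(Z(0))=2\int_0^S\!\!\int_\R\int_{\R^{n-1}}q_j\,Q(1)\,\big[G(\nu(Q)+2)-G(\nu(Q))\big]W_{s,t}(q)\,dq\,dt\,ds,
\end{equation}
and the integral converges absolutely.
\end{proposition}

\begin{proof}
Define $\Psi:\R^2\times\R^{n-1}\to\R^{n+1}$ by $\Psi(s,t,q)_k=D_k\,\Delta q_k$. The preimages of a vector $c$ correspond bijectively to the solutions $(s,t)$ of $f_c=\partial_tf_c=0$. At such a preimage we have $f_c(s,t+\log x)=(1-x)^2Q(x)$, and \eqref{eq:parts} gives
\begin{equation}\label{eq:derivs}
\partial_sf_c(s,t)=-q_j,\qquad\partial_t^2f_c(s,t)=2Q(1).
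\end{equation}

We first compute the Jacobian of $\Psi$. Take the factor $D_k$ out of row $k$ and regard the columns as polynomials. They are $\sum_k(k-j)_+\Delta q_kx^k$, then $-\sum_kk\Delta q_kx^k$, and then $(x-1)^2x^{i-1}$ for $0<i<n$. The polynomials $1$, $x-1$ and $(x-1)^2x^{i-1}$ form a basis of determinant one, in which the first two coordinates of a polynomial are its value and its derivative at $1$. By \eqref{eq:parts}, these coordinates are $(q_j,*)$ for the first column and $(0,-2Q(1))$ for the second. Hence
\begin{equation}\label{eq:Jac}
|\det\Psi'|=2\,|q_jQ(1)|\prod_{k=0}^nD_k .
\end{equation}

Let $B$ be the set of $(s,t,q)$ such that $s\in\{0,S\}$, or $q_jQ(1)=0$, or $Q$ has a multiple root. It is a null set and $\Psi$ is smooth, so $\Psi(B)$ is a null set. Fix $c\notin\Psi(B)$ with $c_0c_n\neq0$. By \eqref{eq:derivs}, every solution of $f_c=\partial_tf_c=0$ is non-degenerate. These two equations are polynomial of degree at most $2n$ in $(e^{-s},e^t)$, so B\'ezout's theorem bounds the number of solutions by $4n^2$.

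For $0\leq s\leq S$ the zeros of $f_c(s,\cdot)$ stay in a bounded interval, so $Z$ is locally constant except where there is a multiple zero. Let $(s_0,t_0,q)$ be a preimage of $c$. Apart from $t_0$, the function $f_c(s_0,\cdot)$ has $\nu(Q)$ zeros, all simple. Near $(s_0,t_0)$ the zero set of $f_c$ is a curve
\[
s-s_0=\frac{Q(1)}{q_j}(t-t_0)^2+O(|t-t_0|^3).
\]
Thus, as $s$ increases through $s_0$, two zeros appear if $q_jQ(1)>0$ and two disappear otherwise. It follows that
\[
G(Z(S))-G(Z(0))=\sum_{\substack{(s,t,q)\in\Psi^{-1}(c)\\0<s<S}}\operatorname{sgn}\big(q_jQ(1)\big)\big[G(\nu(Q)+2)-G(\nu(Q))\big].
\]
We integrate this against the density of $c$ and apply the area formula with \eqref{eq:Jac} to obtain \eqref{eq:KR}. The convergence is absolute because the sum has at most $4n^2$ bounded terms.
\end{proof}

\section{Comparison under log-concave multipliers}\label{sec:comparison}

In this section, we prove Theorem \ref{thm:main}.

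\medskip\noindent\textbf{Strategy of the proof.}
Since $a$ is arbitrary, the factors in \eqref{eq:factor} can be applied one at a time. For parts (1)--(3) we may therefore assume that
\begin{equation}\label{eq:elementary}
\lambda_k=\theta^{(k-j)_+},\qquad\theta=e^{-S}\in(0,1),\quad 0<j<n,
\end{equation}
and use Section \ref{sec:KR} with $c_k=a_k\xi_k$. The weight $q_jQ(1)=\sum_iq_iq_j$ in \eqref{eq:KR} takes both signs when $n\geq3$, because roots can be destroyed as well as created. To see that creation prevails, we show that each product $q_iq_j$ has a non-negative integral. This gives parts (1) and (3). Part (2) is proved by moving the roots directly, and the converse by isolating a quadratic block.

\begin{proposition}[Correlation inequality]\label{prop:corr}
Let $g_0,\dots,g_n$ be bounded non-negative even functions that are non-increasing on $[0,\infty)$. Put $W(q)=\prod_{k=0}^ng_k(\Delta q_k)$, and suppose that $\int|q|^2W(q)\,dq<\infty$. Then
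\[
\int_{\R^{n-1}}q_iq_j\,W(q)\,dq\geq0\qquad\text{for all }0<i,j<n .
\]
\end{proposition}

The proof is given in Section \ref{sec:corr}. After normalization, $W$ is the density of the bridge of an integrated random walk, also known as the one-dimensional Laplacian model \cite{CD}. For Gaussian $g_k$ the proposition is the classical positivity of the Green function of a discrete clamped beam; compare \cite{GK}. The interaction is not ferromagnetic, since $q_{k-1}$ and $q_{k+1}$ enter $\Delta q_k$ with the same sign. So the inequalities of Griffiths and of Fortuin--Kasteleyn--Ginibre do not apply directly.

\subsection{The expected number of real roots}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
A density as in (U) is a mixture of uniform densities on intervals $[-r,r]$ with $r>0$ (Khintchine's representation). After conditioning on the half-lengths, we may assume that each $c_k$ is uniform on a symmetric interval. Then Proposition \ref{prop:corr} applies to every $W_{s,t}$, and $W_{s,t}$ is positive near the origin. Hence
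\[
\int q_jQ(1)W_{s,t}(q)\,dq=\sum_{i=1}^{n-1}\int q_iq_jW_{s,t}(q)\,dq\geq\int q_j^2\,W_{s,t}(q)\,dq>0 .
\]
Proposition \ref{prop:KR} with $G(m)=m$ gives $\E N^+(\lambda a)>\E N^+(a)$.
\end{proof}

\subsection{The two extreme probabilities}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Let $\mathcal C=\{0<x_1<\dots<x_n\}$, let $V(x)=\prod_{i<l}(x_l-x_i)$, and let $e_k$ be the elementary symmetric polynomials. We take the roots $x$ and the leading coefficient $u$ as coordinates, as in \cite[Theorem 3.1]{DTH}. The Jacobian is $|u|^nV(x)$ and the densities $p_k$ of $c_k$ are even, so
\begin{equation}\label{eq:allpos}
\P(N^+(\lambda a)=n)=\int_\R\int_{\mathcal C}H_\lambda(u,x)\,dx\,du,\qquad
H_\lambda(u,x)=|u|^nV(x)\prod_{k=0}^n\frac1{\lambda_k}\,p_k\Big(\frac{|u|\,e_{n-k}(x)}{\lambda_k}\Big).
\end{equation}
Write $H_1$ for the integrand with all $\lambda_k$ replaced by $1$.

Let $m=n-j$. Define $(u',x')$ by $u'=\theta^mu$, $x_i'=x_i$ for $i\leq j$, and $x_i'=x_i/\theta$ for $i>j$. This is a volume-preserving injection of $\R\times\mathcal C$ into itself. A monomial of $e_{n-k}$ contains at most $\min(m,n-k)$ of the roots that have moved. Therefore
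\[
|u'|\,e_{n-k}(x')\leq\theta^{m-\min(m,n-k)}|u|\,e_{n-k}(x)=\lambda_k|u|\,e_{n-k}(x).
\]
For $i\leq j<l$ we have $x_l/\theta-x_i>(x_l-x_i)/\theta$, and so $V(x')>\theta^{-m(m-1)/2-jm}V(x)$. Since $\prod_k\lambda_k=\theta^{m(m+1)/2}$, we obtain
\[
\frac{|u'|^nV(x')}{\prod_k\lambda_k}>\theta^{m(n-j-m)}|u|^nV(x)=|u|^nV(x)\qquad(u\neq0).
\]
Each $p_k$ is non-increasing on $(0,\infty)$, so $H_\lambda(u',x')\geq H_1(u,x)$, strictly wherever $H_1(u,x)>0$. That set has positive measure, because every $p_k$ is positive near $0$. Integrating gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
After conditioning on the scales $R_k$, we may assume that the $c_k$ are centred normal. Take $G(m)=\one\{m\geq1\}$ in Proposition \ref{prop:KR}, so that the bracket in \eqref{eq:KR} is $\one\{\nu(Q)=0\}$. Since $W_{s,t}$ is even, the integral over $q$ equals
\[
2\int q_jF(q)W_{s,t}(q)\,dq,\qquad F(q)=Q(1)\,\one\{Q>0\text{ on }(0,\infty)\}.
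\]
The function $F$ is non-decreasing in each coordinate.

Now $W_{s,t}$ is a multiple of the density of a non-degenerate centred Gaussian vector $X$. Write $X=X_jv+Y$, where $Y$ is independent of $X_j$ and $v_i=\E[X_iX_j]/\E[X_j^2]$. Then $v_j=1$, and all $v_i\geq0$ by Proposition \ref{prop:corr}. Hence
\[
\E[X_jF(X)]=\tfrac12\,\E\Big[|X_j|\big(F(Y+|X_j|v)-F(Y-|X_j|v)\big)\Big]\geq0 .
\]
The integrand on the right is strictly positive when all coordinates of $X$ are positive, which has positive probability. Thus $\P(N^+(\lambda a)\geq1)>\P(N^+(a)\geq1)$.
\end{proof}

\subsection{Necessity of log-concavity}

We use the following standard Newton polygon argument. Its proof is in Section \ref{sec:split}.

\begin{lemma}\label{lem:split}
Let $c_0,\dots,c_n$ be non-zero real numbers, and let $0=j_0<j_1<\dots<j_m<j_{m+1}=n$. Suppose that each block $B_l(x)=\sum_{k=j_l}^{j_{l+1}}c_kx^{k-j_l}$, $0\leq l\leq m$, has simple roots. Then, for all sufficiently small $\varepsilon_1,\dots,\varepsilon_m>0$, the number of positive roots of
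\[
\sum_{k=0}^nc_k\prod_{i=1}^m\varepsilon_i^{(k-j_i)_+}x^k
\]
is the sum of the numbers of positive roots of $B_0,\dots,B_m$.
\end{lemma}

For random coefficients satisfying (U), the hypotheses of the lemma hold almost surely.

\begin{proof}[Proof of the last statement of Theorem \ref{thm:main}]
Choose $j$ with $\theta_j>1$ in \eqref{eq:factor}, and put $a_k=\prod_{0<i<n,\,i\neq j}\varepsilon^{(k-i)_+}$. By Lemma \ref{lem:split}, almost surely
\[
N^+(a)\to M+T,\qquad N^+(\lambda a)\to M'+T\qquad\text{as }\varepsilon\to0 .
\]
Here $T$ counts the indices $k\in\{1,\dots,n\}\setminus\{j,j+1\}$ with $\xi_{k-1}\xi_k<0$, while $M$ and $M'$ count the positive roots of $\xi_{j-1}+\xi_jx+\xi_{j+1}x^2$ and of $\xi_{j-1}+\xi_jx+\theta_j\xi_{j+1}x^2$. The variable $T$ is binomial with parameters $n-2$ and $\frac12$, and is independent of $(\xi_{j-1},\xi_j,\xi_{j+1})$.

We have $\P(M=1)=\P(M'=1)=\frac12$. Moreover, $M=2$ exactly when the three signs alternate and $\xi_j^2>4\xi_{j-1}\xi_{j+1}$. The condition for $M'=2$ is the same with $4\theta_j$ in place of $4$. The joint density is positive near the origin, so $\P(M'=2)<\P(M=2)$, and hence $\P(M'=0)>\P(M=0)$. Thus all three inequalities are strictly reversed in the limit. By bounded convergence they are strictly reversed for small $\varepsilon$.
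\end{proof}

\begin{remark}[Symmetry alone is not enough]\label{rem:signs}
Let $n=4$, let the $\xi_k$ be uniform on $\{-1,1\}$, and count roots with multiplicity. For no choice of signs can the number of real roots of $P_4^{(\gamma)}$ increase when $\gamma$ moves slightly above $1$, since non-real roots persist. With all signs positive and $y=x+1/x$,
\[
x^{-2}P_4^{(\gamma)}(x)=y^2+4^\gamma y+6^\gamma-2 .
\]
At $\gamma=1$ this is $(y+2)^2$. Its value at $y=-2$ is $2-2\cdot4^\gamma+6^\gamma$, whose derivative at $\gamma=1$ is $\log(6^6/4^8)<0$. So for $\gamma$ slightly above $1$ one root $y$ lies in $(-2,2)$, and two roots $x$ are not real. Therefore $\E N_4^{(\gamma)}<\E N_4^{(1)}$, and unimodality cannot be dropped from Theorem \ref{thm:main} or Theorem \ref{thm:classes}.
\end{remark}

\section{Monotonicity and finite-degree estimates}\label{sec:applications}

\begin{proof}[Proof of Theorem \ref{thm:classes}]
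The roots are almost surely simple, so $\E N(a)$ is continuous in $a$ by bounded convergence.

(1) For $\lambda_k=\binom nk^\delta$ the parameters in \eqref{eq:factor} are
\[
\theta_j=\Big(\frac{j(n-j)}{(j+1)(n-j+1)}\Big)^\delta .
\]
They are less than $1$ for $\delta>0$, so Theorem \ref{thm:main} gives all the monotonicity statements in $\gamma$. They tend to $0$ as $\delta\to\infty$. By Lemma \ref{lem:split}, as $\gamma\to\infty$ the number of positive roots therefore tends to the number of sign changes of $\xi_0,\dots,\xi_n$, whose mean is $n/2$. As $\gamma\to-\infty$ the polynomial tends to $\xi_0+\xi_nx^n$, which has simple roots and on average $\frac12$ positive root. Hence the range of $\E N_n^{(\gamma)}$ is $(1,n)$.

(2) The weights of $P_n^{(\alpha,\beta)}$ satisfy
\begin{equation}\label{eq:Jacobi}
\frac{a_{k+1}^2}{a_k^2}=\frac{n-k}{k+1}\cdot\frac{n-k+\beta}{k+1+\alpha},\qquad0\leq k<n .
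\end{equation}
Lowering $\alpha'$ to $\alpha$, or $\beta'$ to $\beta$, multiplies them by a sequence $\lambda$ for which $\lambda_{k+1}^2/\lambda_k^2$ equals
\[
\frac{k+1+\alpha'}{k+1+\alpha}\qquad\text{or}\qquad\frac{n-k+\beta}{n-k+\beta'} .
\]
Both expressions are strictly decreasing in $k$, so Theorem \ref{thm:main} applies. Finally, \eqref{eq:Jacobi} shows that $(\alpha/\beta)^{k/2}a_k/a_0\to\binom nk^{1/2}$ as $\alpha,\beta\to\infty$, and the limit follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extremal}]
(1) Apply Theorem \ref{thm:main} with initial weights $1$, respectively $\binom nk^{1/2}$. If $\sum_ka_k^2z^k$ has only real roots, then $a_k^2/\binom nk$ is log-concave by Newton's inequalities.

(2) With $\lambda$ as in \eqref{eq:elementary} we have $\E N^+(a)\leq\E N^+(\lambda a)$. Let $\theta\to0$ and use Lemma \ref{lem:split}.

(3) Shifting the index in $e^{-\kappa k^2/2}$ changes this sequence by a geometric factor. Part (2) thus gives $E_{l+m}(\kappa)\leq E_l(\kappa)+E_m(\kappa)$. By Fekete's lemma, $\Phi(\kappa)$ exists and equals $\inf_mE_m(\kappa)/m$. The hypothesis on $a$ says that $a_ke^{\kappa k^2/2}$ is log-concave, so
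\[
\E N(a)\geq E_n(\kappa)\geq\Phi(\kappa)\,n .
\]
The weights $e^{-\kappa k^2/2}$ themselves show that the constant is optimal.

For normal coefficients, the Kac--Rice formula \cite{EK} in the variable $x=e^{\kappa y}$ reads
\[
E_m(\kappa)=\frac{2\kappa}\pi\int_\R\sigma_m(y)\,dy,
\]
where $\sigma_m(y)^2$ is the variance of the law on $\{0,\dots,m\}$ with masses proportional to $e^{-\kappa(k-y)^2}$. For $y<0$ we have $\sigma_m(y)^2\leq e^{2\kappa y}\sum_{k\geq1}k^2e^{-\kappa k^2}$, and $\sigma_m(m-y)=\sigma_m(y)$. So the integral outside $[0,m]$ is bounded in $m$. On $[0,m]$ the functions $\sigma_m$ are uniformly bounded, and $\sigma_m(y)-\sigma(y)\to0$ uniformly as $\min(y,m-y)\to\infty$. Since $\sigma$ has period $1$, we obtain \eqref{eq:Phi}.
\end{proof}

\section{Summary and outlook}\label{sec:summary}

For independent coefficients with symmetric unimodal densities, we have shown that the log-concave sequences are exactly the positive multipliers that never lose real roots on average. This orders the two classes of \cite{CDP} along each parameter in every degree, including the dependence on $\alpha$ and $\beta$ that disappears from \eqref{eq:CDP}. We close with two questions that we have not settled.

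\textit{Stochastic ordering}. Is $N^+(\lambda a)$ stochastically larger than $N^+(a)$ for every log-concave $\lambda$? Under (G) this holds for $n\leq3$. Indeed, $N^+$ is even with probability $\frac12$, so that for $n=3$
\[
\P(N^+\geq2)=\tfrac12-\P(N^+=0)+\P(N^+=3),
\]
and parts (2) and (3) of Theorem \ref{thm:main} cover all the tail probabilities. For $n\geq4$ we do not know the answer, even for normal coefficients. Nor do we know whether part (3) holds under (U) alone.

\textit{Games with more strategies}. With three or more strategies, the equilibria solve a polynomial system with multinomial weights. One may ask whether the expected number of positive solutions increases when these weights are raised to a higher power. Our argument depends on the factorization \eqref{eq:factor} and on the chain structure of $W$, both of which are special to one variable.

\section{Appendix}\label{sec:appendix}

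\subsection{Proof of Proposition \ref{prop:corr}}\label{sec:corr}

The proof uses a reflection inequality for slices of a box, in the spirit of the peakedness inequalities of Birnbaum \cite{Bir} and Anderson \cite{And}. Let $m\geq2$, let $w_1,\dots,w_m\in[0,\infty)^2$ be pairwise linearly independent, and let $r_1,\dots,r_m\geq0$. We call
\[
h(z)=\operatorname{vol}_{m-2}\Big\{c\in\prod_{k=1}^m[-r_k,r_k]:\ \sum_{k=1}^mc_kw_k=z\Big\},\qquad z\in\R^2,
\]
the \emph{slice function} with directions $w_k$ and radii $r_k$. Here $\operatorname{vol}_0$ is the counting measure. The function $h$ is even, bounded, upper semicontinuous and compactly supported. By the Brunn--Minkowski inequality (trivially if $m=2$), the sets $\{h\geq b\}$ with $b>0$ are convex. Below, $C$ denotes positive constants that depend only on the directions involved.

\begin{lemma}\label{lem:reflect}
Let $h$ be a slice function, and let $(u,w)$ be a basis of $\R^2$ such that the cone $\{xu+yw:x,y\geq0\}$ contains all the directions of $h$. Then
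\begin{equation}\label{eq:reflect}
h(xu+yw)\geq h(xu-yw)\qquad\text{for all }x,y\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
Call a basis \emph{good} for $h$ if \eqref{eq:reflect} holds. Multiplying $u$ or $w$ by a positive number does not affect this property. Since $h$ is even, neither does exchanging $u$ and $w$. So goodness depends only on the cone.

We first show that if $(u,w)$ is good and $\mu\geq0$, then $(u-\mu w,w)$ is good. Fix $x,y\geq0$, and put $F(z)=h(xu+zw)$ and $b=\mu x$. The point $y-b$ lies between $-y-b$ and $y+b$, and the superlevel sets of $F$ are intervals. Hence
\[
F(y-b)\geq\min\{F(-y-b),F(y+b)\}=F(-y-b),
\]
which is \eqref{eq:reflect} for $(u-\mu w,w)$. This operation moves one edge of the cone outwards. Applying it to each edge in turn, we see that every basis whose cone contains a good cone is good.

Number the directions by increasing angle, and let $h_l$ be the slice function formed from the first $l$ directions and radii. It remains to prove that $(w_1,w_l)$ is good for $h_l$, which we do by induction. For $l=2$, \eqref{eq:reflect} is an equality. Suppose that the claim holds for $l$. By the previous paragraph, $(w_1,w_{l+1})$ is good for $h_l$. Fix $x\geq0$, and put $F(z)=h_l(xw_1+zw_{l+1})$ and $g=\one_{[-r_{l+1},r_{l+1}]}$. Fubini's theorem on the slice gives $h_{l+1}(xw_1+yw_{l+1})=C\,(F*g)(y)$. For $y\geq0$,
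\[
(F*g)(y)-(F*g)(-y)=\int_0^\infty\big(F(z)-F(-z)\big)\big(g(y-z)-g(y+z)\big)\,dz\geq0,
\]
because both factors are non-negative. This completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:corr}]
Each $g_k$ is almost everywhere a positive mixture of indicators of symmetric intervals. By Fubini's theorem and a truncation, we may therefore assume that $g_k=\one_{[-r_k,r_k]}$ with $r_k<\infty$. The case $i=j$ is trivial, so let $i<j$ and $d=j-i$.

Let $K(x,y)$ be the integral of $W$ over all the other coordinates, with $q_i=x$ and $q_j=y$ fixed. Since $K$ is even,
\[
\int q_iq_jW(q)\,dq=2\int_0^\infty\!\!\int_0^\infty xy\,\big(K(x,y)-K(x,-y)\big)\,dx\,dy .
\]
We fix $x,y>0$ and prove that $K(x,y)\geq K(x,-y)$.

\medskip\noindent\textit{Step 1: integrating out the two ends.}
The map $(q_1,\dots,q_{i+1})\mapsto(\Delta q_0,\dots,\Delta q_i)$ is a linear bijection, and
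\[
(q_i,\ q_{i+1}-q_i)=\sum_{k=0}^i\Delta q_k\,(i-k,\,1).
\]
Hence the integral of $\prod_{k\leq i}g_k(\Delta q_k)$ over $q_1,\dots,q_{i-1}$ equals $C\,h_L(q_i,q_{i+1}-q_i)$, where $h_L$ is the slice function with directions $(i-k,1)$ and radii $r_k$, $0\leq k\leq i$. In the same way, the integral of $\prod_{k\geq j}g_k(\Delta q_k)$ over $q_{j+1},\dots,q_{n-1}$ equals $C\,h_R(q_j,q_{j-1}-q_j)$, where $h_R$ has directions $(k-j,1)$, $j\leq k\leq n$. Thus
\begin{equation}\label{eq:K}
K(q_i,q_j)=C\int h_L(q_i,q_{i+1}-q_i)\prod_{i<k<j}g_k(\Delta q_k)\ h_R(q_j,q_{j-1}-q_j)\,dq_{i+1}\cdots dq_{j-1}.
\end{equation}
An integral over no variables is understood as evaluation.

\medskip\noindent\textit{Step 2: decomposing the ends into intervals.}
By Lemma \ref{lem:reflect} in the standard basis, $h_L(x,z)\geq h_L(x,-z)$ for $z\geq0$. So each non-empty set $\{z:h_L(x,z)\geq b\}$ with $b>0$ is a compact interval with non-negative midpoint. The same holds for $h_R(y,\cdot)$. Integrating over the level $b$, and using that $h_R$ is even, we obtain finite measures $\mu_L,\mu_R$ on $[0,\infty)^2$ such that, for all $z\in\R$ and $\epsilon\in\{-1,1\}$,
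\[
h_L(x,z)=\int\one\{|z-\sigma|\leq\rho\}\,\mu_L(d\sigma,d\rho),\qquad
h_R(\epsilon y,z)=\int\one\{|z-\epsilon\tau|\leq\rho'\}\,\mu_R(d\tau,d\rho').
\]
Substituting into \eqref{eq:K} gives $K(x,\epsilon y)=C\iint I_\epsilon\,d\mu_L\,d\mu_R$. Here $I_\epsilon$ is the $(d-1)$-dimensional volume of the set of $(q_{i+1},\dots,q_{j-1})$ for which, with $q_i=x$ and $q_j=\epsilon y$, the numbers
\[
c_i=q_{i+1}-q_i-\sigma,\qquad c_k=\Delta q_k\quad(i<k<j),\qquad c_j=q_{j-1}-q_j-\epsilon\tau
\]
satisfy $|c_i|\leq\rho$, $|c_k|\leq r_k$ and $|c_j|\leq\rho'$. It suffices to show that $I_1\geq I_{-1}$ for all $\sigma,\tau,\rho,\rho'\geq0$.

\medskip\noindent\textit{Step 3: reflecting the middle.}
For $i\leq k<j$ we have $q_{k+1}-q_k=\sigma+c_i+\dots+c_k$. Summing over $k$, and arguing in the same way from the other end, we get
\[
\sum_{k=i}^j(j-k)c_k=\epsilon y-x-d\sigma,\qquad\sum_{k=i}^j(k-i)c_k=x-\epsilon y-\epsilon d\tau .
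\]
Equivalently,
\begin{equation}\label{eq:middle}
\sum_{k=i}^jc_k\,(j-k,\,k-i)=-(u+\epsilon w),\qquad u=(x+d\sigma,\,-x),\quad w=(-y,\,y+d\tau).
\end{equation}
The map $(q_{i+1},\dots,q_{j-1})\mapsto(c_i,\dots,c_j)$ is affine and injective, and its linear part depends only on $d$. By a dimension count, its image is the whole solution set of \eqref{eq:middle}. Therefore
\[
I_\epsilon=C\,h_M(u+\epsilon w),
\]
where $h_M$ is the slice function with directions $(j-k,k-i)$, $i\leq k\leq j$, and radii $\rho,r_{i+1},\dots,r_{j-1},\rho'$.

Let $\delta=\det(u,w)=(x+d\sigma)(y+d\tau)-xy\geq0$. If $\delta>0$, then $(u,w)$ is a basis and
\[
(\delta,0)=(y+d\tau)\,u+x\,w,\qquad(0,\delta)=y\,u+(x+d\sigma)\,w .
\]
Its cone thus contains $[0,\infty)^2$, and Lemma \ref{lem:reflect} gives $h_M(u+w)\geq h_M(u-w)$. If $\delta=0$, then $\sigma=\tau=0$ and $u\pm w=(x\mp y)(1,-1)$. In this case $u+w$ lies on the segment between $u-w$ and $-(u-w)$. The same inequality follows, because $h_M$ is even and has convex superlevel sets. In both cases $I_1\geq I_{-1}$, which proves the proposition.
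\end{proof}

\subsection{Proof of Lemma \ref{lem:split}}\label{sec:split}

\begin{proof}
Fix $0\leq l\leq m$ and substitute $x=y/(\varepsilon_1\cdots\varepsilon_l)$. Since $(k-j)_+-k=(j-k)_+-j$, the polynomial becomes a constant multiple of
\[
\sum_{k=0}^nc_k\prod_{i\leq l}\varepsilon_i^{(j_i-k)_+}\prod_{i>l}\varepsilon_i^{(k-j_i)_+}\,y^k .
\]
As all $\varepsilon_i\to0$, this converges coefficientwise to $y^{j_l}B_l(y)$. The roots of $B_l$ are simple and non-zero. By Hurwitz's theorem, a small disc around each of them eventually contains exactly one root of the rescaled polynomial. Non-real roots come in conjugate pairs, so this root is positive exactly when the centre of the disc is positive.

In the variable $x$, the roots obtained from different blocks have different orders of magnitude, and so are distinct. There are $\sum_l(j_{l+1}-j_l)=n$ of them, so they are all the roots of the polynomial.
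\end{proof}

\end{document}
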